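# Prescribing the Convergence of Projection Methods for Three or More Sets

Claude

*Autonomous unpublished manuscript*

For two closed convex sets in a Hilbert space, alternating and weighted projections converge weakly exactly when the distance between the sets is attained. We show that for $N\ge3$ sets the outcome depends on the method in an almost arbitrary way. For closed affine subspaces of $\ell_2$, we characterize the families of string-averaging methods that can be exactly the convergent ones. In particular, any $F_\sigma$ set of weights, any $F_\sigma$ set of under-relaxation parameters, and any set of essentially different periodic orders can be prescribed simultaneously. For closed convex sets in $\mathbb R^d$, every $F_\sigma$ set of weights occurs if and only if $d\ge N+1$.

## 1. INTRODUCTION

Projection methods are often run on constraints that have no common solution. Let $C_1,\dots,C_N$ be nonempty closed convex subsets of a real Hilbert space $X$, with projections $P_1,\dots,P_N$. The classical methods iterate one of the maps

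$$A_\lambda:=\sum_{i=1}^N\lambda_iP_i,\qquad U_\alpha:=\prod_{i=1}^N\big((1-\alpha)\mathrm{Id}+\alpha P_i\big),\qquad P_w:=P_{i_1}\cdots P_{i_m}.$$

Here $\lambda$ lies in the simplex $\Delta$ of strictly positive weights, $0<\alpha<1$, and $w=i_1\cdots i_m$ is a string of indices. The iterates converge weakly if the map has a fixed point and tend to infinity otherwise. The fixed points of $A_\lambda$ are the points that attain

$$I(\lambda):=\inf_{x\in X}\sum_i\lambda_i\,d^2(x,C_i).$$

For two sets, Bauschke and Borwein [5, Theorems 3.8, 4.1, 4.8] showed that attainment of $d(C_1,C_2)$ decides the outcome of both Dykstra's and von Neumann's algorithm. The same condition decides whether $I(\lambda)$ is attained, whatever the weights. For $N$ sets, their Theorems 6.1, 6.3 and 6.4 depend on attainment of $I(\lambda)$, and their Theorem 6.8 on the existence of a cycle for one fixed order. None of their four sufficient conditions for attainment [5, Lemma 6.6] involves the weights. Likewise, boundedness of one set guarantees a cycle for every order [13]. It is therefore natural to ask how much of the two-set picture survives.

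Some dependence on the method is known. The closest work is that of De Pierro [11] and of Baillon, Combettes, and Cominetti [4]. They give examples, involving a non-affine set, in which the existence of fixed points changes with the method or at a threshold value of $\alpha$. Cycles of three or more sets also admit no variational characterization [3]. For their geometry see [1, 6], and for a survey see [10]. We know of no earlier description of the patterns of convergence that can occur.

We give such a description for closed affine subspaces. It covers all finite convex combinations of products of projections that use every set, that is, the string-averaging methods of Censor, Elfving, and Herman [9]. Each method has a list of *word frequencies*. Methods with the same frequencies converge or diverge together, and the convergent methods form an $F_\sigma$ set. Our main result is that there is no other restriction. For example, there are three closed affine subspaces of $\ell_2$ for which weighted projections converge if and only if all three weights are rational.

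Section 2 defines the frequencies and proves the two restrictions. Section 3 contains the construction. In Section 4 we specialize to $A_\lambda$, $U_\alpha$ and $P_w$, where the answer is complete for general closed convex sets as well. Section 5 treats convex sets in Euclidean space and finds the least dimension in which every $F_\sigma$ set of weights occurs.

We use two standard facts about nonexpansive maps; see [2, 7].

* Let $T$ be built from $\mathrm{Id},P_1,\dots,P_N$ by finitely many compositions and convex combinations. If $\operatorname{Fix}T=\varnothing$, then $\|T^nx\|\to\infty$ for every $x$. Otherwise $(T^nx)$ converges weakly to a fixed point for every $x$, and the convergence is in norm when the sets are affine.
* If $T\colon X\to X$ is nonexpansive, $y_k\rightharpoonup y$, and $y_k-Ty_k\to0$, then $Ty=y$ (*demiclosedness*).

We also use Birkhoff's ergodic theorem and the ergodicity of a stationary irreducible finite Markov chain [15].

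## 2. PRELIMINARIES ON SCHEMES

Fix $N\ge2$. A *string* is a finite sequence of letters from $\{1,\dots,N\}$. The empty string is allowed, with $P_\varnothing:=\mathrm{Id}$. A *scheme* is a finitely supported probability vector $\lambda=(\lambda_w)$ on the strings such that each letter occurs in some string of its support. Its operator is

$$T_\lambda:=\sum_w\lambda_wP_w .$$

The schemes with a given support form an open simplex. Let $\Lambda$ be the topological disjoint union of these countably many simplices. This space is metrizable and $\sigma$-compact, so its $F_\sigma$ subsets are its $\sigma$-compact subsets.

LEMMA 2.1. *For nonempty closed convex sets $C_1,\dots,C_N$, the sets $\{\lambda\in\Lambda:\operatorname{Fix}T_\lambda\ne\varnothing\}$ and $\{\alpha\in(0,1):\operatorname{Fix}U_\alpha\neq\varnothing\}$ are $F_\sigma$.*

*Proof.* Suppose $\lambda^k\to\lambda$ and $T_{\lambda^k}$ has a fixed point $y_k$ with $\|y_k\|\le n$. Since $T_{\lambda^k}\to T_\lambda$ uniformly on bounded sets, $y_k-T_\lambda y_k\to0$. By demiclosedness, a weak cluster point of $(y_k)$ is a fixed point of $T_\lambda$ of norm at most $n$. So the schemes with such a fixed point form a closed set, and we take the union over $n$. The same argument applies to $U_\alpha$. ∎

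Draw strings independently according to $\lambda$, concatenate them, and replace each run of equal letters by a single letter. We shall study the frequencies of finite words in the resulting sequence by means of a Markov chain.

Let $S$ be the finite set of *positions* $(w,k)$ with $\lambda_w>0$ and $1\le k\le|w|$. Let $\ell(w,k)$ be the $k$th letter of $w$. For nonempty $w$, put $\lambda'_w:=\lambda_w/(1-\lambda_\varnothing)$. Reading the concatenation from left to right gives the irreducible chain on $S$ with transitions

$$q\big((w,k),(w,k+1)\big)=1\quad(k<|w|),\qquad q\big((w,|w|),(w',1)\big)=\lambda'_{w'}.$$

Write $q=q_0+q_1$, where $q_0$ contains the transitions that keep the letter and $q_1$ those that change it. At least two letters occur, so $q_0^n\to0$. The stochastic matrix

$$p:=(\mathrm{Id}-q_0)^{-1}q_1$$

describes the jump to the next position carrying a different letter.

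Let $S_0$ be the set of positions $s'$ such that $q_1(s,s')>0$ for some $s$. Every $p$-step ends in $S_0$. Every $s'\in S_0$ can be reached from every position by $p$-steps: take a $q$-path to $s'$ whose last step changes the letter, and cut it after each change. Hence $p$ has a unique stationary distribution $\pi$, which is positive exactly on $S_0$, and $pz=z$ only for constant vectors $z$. Both $p$ and $\pi$ depend continuously on $\lambda$.

Call a word or a sequence *reduced* if adjacent letters differ. Let $\Xi$ be the compact space of reduced sequences $\xi=(\xi_1,\xi_2,\dots)$, with the shift $\theta$. Let $\mu_\lambda$ be the law of the sequence of letters of the stationary $p$-chain. This is an ergodic shift-invariant probability measure on $\Xi$, and $\lambda\mapsto\mu_\lambda$ is weak\* continuous. The frequency of a reduced word $u$ is $\mu_\lambda[u]$, where $[u]$ is the set of sequences beginning with $u$.

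Two schemes are *equivalent* if they have the same measure $\mu_\lambda$. A subset of $\Lambda$ is *saturated* if it is a union of equivalence classes.

For $x\in X^S$, write $(px)_s:=\sum_{s'}p(s,s')x_{s'}$, and similarly for the other matrices.

LEMMA 2.2. *Suppose the $C_i$ are closed affine subspaces. Then $T_\lambda$ has a fixed point if and only if the system*

$$x_s=P_{\ell(s)}\big((px)_s\big)\qquad(s\in S)\tag{1}$$

*has a solution. If $x$ is a solution, then $\sum_w\lambda'_wx_{(w,1)}\in\operatorname{Fix}T_\lambda$.*

*Proof.* First consider (1) with $q$ in place of $p$. Put $y:=\sum_w\lambda_w'x_{(w,1)}$. The system says that $x_{(w,k)}=P_{i_k}\cdots P_{i_m}y$ for $w=i_1\cdots i_m$, which gives $T_\lambda y=y$. Conversely, these formulae turn a fixed point $y$ into a solution.

It remains to compare the two systems. Let $M_i$ be the direction space of $C_i$. Both systems require $x_s\in C_{\ell(s)}$. In addition, one requires $(x-qx)_s\in M_{\ell(s)}^\perp$ for all $s$, and the other $(x-px)_s\in M_{\ell(s)}^\perp$ for all $s$. Now

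$$x-qx=(\mathrm{Id}-q_0)(x-px),$$

and both $\mathrm{Id}-q_0$ and its inverse combine only positions carrying the same letter. So the requirements are equivalent. ∎

PROPOSITION 2.3. *Suppose the $C_i$ are closed affine subspaces. Then whether $T_\lambda$ has a fixed point depends only on $\mu_\lambda$.*

*Proof.* The right side of (1) defines an affine map $\mathbf T$ on $X^S$, nonexpansive for the maximum norm. For $0<\rho<1$, let $x^\rho$ be the fixed point of $\rho\mathbf T$.

If $\mathbf Tx^*=x^*$, then $\|x^\rho-x^*\|\le\rho\|x^\rho-x^*\|+(1-\rho)\|x^*\|$, so $(x^\rho)$ is bounded. Conversely, if $(x^\rho)$ is bounded, any weak cluster point as $\rho\uparrow1$ solves (1), because $\mathbf T$ is weakly continuous.

Since the projections are affine, iterating $\rho\mathbf T$ from $0$ gives

$$m(\rho):=\sum_s\pi_sx^\rho_s=\lim_n\int(\rho P_{\xi_1})\cdots(\rho P_{\xi_n})(0)\,d\mu_\lambda(\xi).$$

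Thus $m$ depends only on $\mu_\lambda$. By Lemma 2.2, it suffices to show that boundedness of $m$ implies boundedness of $(x^\rho)$.

Fix $c_i\in C_i$ and let $R:=\max_i\|c_i\|$. Write $x:=x^\rho$, $y_s:=(px)_s$ and $z_s:=P_{\ell(s)}y_s$, so that $x_s=\rho z_s$. Then

$$\begin{aligned}
\sum_s\pi_s\|x_s\|^2&=\sum_s\pi_s\|y_s\|^2+\sum_{s,s'}\pi_sp(s,s')\|x_{s'}-y_s\|^2,\\
\|y_s\|^2&=\|z_s\|^2+\|y_s-z_s\|^2+2\langle y_s-z_s,c_{\ell(s)}\rangle\\
&\ge\|z_s\|^2+\tfrac12\|y_s-z_s\|^2-2R^2,\\
\|z_s\|^2&\ge\|x_s\|^2+\|z_s-x_s\|^2 .
\end{aligned}$$

Combining these, we obtain

$$\sum_s\pi_s\Big(\|z_s-x_s\|^2+\tfrac12\|y_s-z_s\|^2+\sum_{s'}p(s,s')\|x_{s'}-y_s\|^2\Big)\le2R^2 .$$

So $x_s^\rho-x^\rho_{s'}$ is bounded in $\rho$ whenever $s\in S_0$ and $p(s,s')>0$. By irreducibility it is bounded for all $s,s'\in S_0$. If $m$ is bounded, then so is each $x^\rho_s$ with $s\in S_0$. The equation $x^\rho=\rho\mathbf Tx^\rho$ then bounds the remaining components. ∎

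## 3. THE MAIN RESULT

We first build finite-dimensional examples whose fixed point approximates a given continuous function of $\mu_\lambda$.

A *frame* consists of a Euclidean space $Y$ and linear subspaces $M_1,\dots,M_N$ whose orthogonal projections $L_i$ satisfy $\|L_iL_j\|\le\frac12$ for $i\ne j$. An *offset* is a tuple $c=(c_i)$ with $c_i\in M_i^\perp$. For offsets $\beta,c$ and $\xi\in\Xi$, define

$$G_{\beta,c}(\xi):=\langle\beta_{\xi_1},c_{\xi_1}\rangle-\sum_{m\ge2}\big\langle\beta_{\xi_1},L_{\xi_2}\cdots L_{\xi_{m-1}}c_{\xi_m}\big\rangle .$$

Since $\|L_{\xi_1}\cdots L_{\xi_k}\|\le2^{1-k}$, the series converges uniformly. Thus $G_{\beta,c}\in C(\Xi)$, and it is bilinear in $(\beta,c)$.

For the sets $c_i+M_i$, system (1) reads $x_s=c_{\ell(s)}+L_{\ell(s)}(px)_s$. Iteration shows that it has exactly one solution: $x_s$ is the expectation of $\sum_{m\ge1}L_{\xi_1}\cdots L_{\xi_{m-1}}c_{\xi_m}$ for the $p$-chain started at $s$. This solution satisfies

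$$\sum_s\pi_s\big\langle\beta_{\ell(s)},x_s-(px)_s\big\rangle=\int G_{\beta,c}\,d\mu_\lambda.\tag{2}$$

The next lemma shows that a frame can detect any given word.

LEMMA 3.1. *The functions $G_{\beta,c}$, taken over all frames and offsets, form a dense linear subspace of $C(\Xi)$.*

*Proof.* Scaling $\beta$ gives scalar multiples, and orthogonal sums of frames give sums. It therefore suffices to approximate the indicator of $[u]$ for a reduced word $u=u_1\cdots u_n$ with $n\ge2$.

Let $0<t\le\frac14$. Choose unit vectors $e_1,\dots,e_n$ with $\langle e_k,e_{k+1}\rangle=t$ and $\langle e_k,e_l\rangle=0$ for $|k-l|\ge2$. They exist because this Gram matrix is positive definite. Put

$$M_i:=\operatorname{span}\{e_k:1<k<n,\ u_k=i\}.$$

Since $u$ is reduced, vectors with the same letter are orthonormal. For $i\neq j$, the norm $\|L_iL_j\|$ equals the norm of an off-diagonal block of the Gram matrix, which is at most $2t$. So we have a frame.

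Define offsets by $\beta_{u_1}:=e_1$ and $c_{u_n}:=e_n$, with all other components zero. Then $\langle\beta_i,c_i\rangle=0$ for every $i$. Expanding the projections gives

$$\big\langle\beta_{\xi_1},L_{\xi_2}\cdots L_{\xi_{m-1}}c_{\xi_m}\big\rangle=\sum\ \prod_{j=1}^{m-1}\langle e_{k_j},e_{k_{j+1}}\rangle .$$

The sum runs over the sequences with $k_1=1$, $k_m=n$, $1<k_j<n$ for $1<j<m$, and $u_{k_j}=\xi_j$ for all $j$.

Since $\xi$ is reduced, $k_j\ne k_{j+1}$. So only walks with steps $\pm1$ contribute, and each contributes $t^{m-1}$. For $m<n$ there is no such walk. For $m=n$ there is one if $\xi\in[u]$ and none otherwise. For $m>n$ there are at most $2^{m-1}$. Therefore

$$\big\|-t^{1-n}G_{\beta,c}-1_{[u]}\big\|_\infty\le t^{1-n}\sum_{m>n}(2t)^{m-1}\le2^{n+1}t .$$

Let $t\downarrow0$. ∎

Although (2) is linear in $\mu_\lambda$, ergodicity allows it to approximate nonlinear functions. The following lemma is a form of the well-known uniqueness of the ergodic decomposition.

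LEMMA 3.2. *Let $\mathcal K$ be a weak\* compact set of ergodic probability measures on $\Xi$. Then the functions $\hat g(\mu):=\int g\,d\mu$, with $g\in C(\Xi)$, are dense in $C(\mathcal K)$.*

*Proof.* Let $\nu$ be a finite signed measure on $\mathcal K$ annihilating every $\hat g$. Given $g_1,\dots,g_r\in C(\Xi)$, put

$$f_n:=\prod_{j=1}^r\Big(\frac1n\sum_{k<n}g_j\circ\theta^k\Big)\in C(\Xi).$$

By the ergodic theorem, $\hat f_n\to\hat g_1\cdots\hat g_r$ pointwise and boundedly on $\mathcal K$. Hence $\nu$ annihilates the algebra generated by the functions $\hat g$. This algebra contains the constants and separates points, so $\nu=0$ by the Stone–Weierstrass theorem. The Hahn–Banach theorem now gives the claim. ∎

We next tilt the subspaces slightly in a new coordinate, so that this coordinate of the fixed point records the quantity (2).

LEMMA 3.3. *Let $K\subset\Lambda$ be compact, let $h$ be a weak\* continuous real function on the probability measures on $\Xi$, and let $\varepsilon>0$. There are a Euclidean space $Y$ and affine subspaces $C_1,\dots,C_N$ of $Y\times\mathbb R$ such that*

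(i) *$d(0,C_i)\le\varepsilon$ for every $i$;*

(ii) *for every $\lambda\in\Lambda$, the map $T_\lambda$ has exactly one fixed point $y(\lambda)$;*

(iii) *$\|y(\lambda)-(0,h(\mu_\lambda))\|\le\varepsilon$ for every $\lambda\in K$.*

*Proof.* *Step* 1. By Lemmas 3.1 and 3.2, choose a frame and offsets with $|\int G_{\beta,c}\,d\mu_\lambda-h(\mu_\lambda)|\le\varepsilon/4$ on $K$. Enlarge the space by an orthogonal summand $\mathbb R^N$ with standard basis $(f_i)$, leaving the $M_i$ unchanged. For $a>0$, put $\beta_i':=\beta_i+af_i$ and $c_i':=a^2c_i$. Since $\xi_1\ne\xi_2$,

$$G_{\beta',c'}=a^2G_{\beta,c},\qquad G_{\beta',\beta'}=a^2+G_{\beta,\beta}.$$

Fix $a$ large, call the enlarged space $Y$, and drop the primes. Then $G_{\beta,\beta}>0$, and

$$\zeta(\lambda):=\frac{\int G_{\beta,c}\,d\mu_\lambda}{\int G_{\beta,\beta}\,d\mu_\lambda}\quad\text{satisfies}\quad|\zeta(\lambda)-h(\mu_\lambda)|\le\frac\varepsilon2\quad(\lambda\in K).$$

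*Step* 2. For $\delta>0$, define

$$C_i:=\{(\delta y,z):z\in\mathbb R,\ y\in c_i-z\beta_i+M_i\}.$$

This set contains $(\delta c_i,0)$, so (i) holds for small $\delta$.

Suppose $(y,z)$ lies in the direction space of every $C_i$, that is, $y+\delta z\beta_i\in M_i$ for all $i$. The $\mathbb R^N$-components force $z=0$, and then $y\in M_1\cap M_2=\{0\}$. A vector fixed by the linear part of $T_\lambda$ has its norm preserved by each product of orthogonal projections occurring in it. It therefore lies in all the direction spaces and is zero. Since the dimension is finite, (ii) follows.

*Step* 3. A vector $(\delta n,\tau)$ is normal to $C_i$ exactly when $n\in M_i^\perp$ and $\tau=\delta^2\langle\beta_i,n\rangle$. With $x_s=(\delta y_s,z_s)$, system (1) thus consists of

$$y_s=c_{\ell(s)}-z_s\beta_{\ell(s)}+L_{\ell(s)}(py)_s\qquad(s\in S)\tag{3}$$

and the equation $z-pz=\delta^2b$, where $b_s:=\langle\beta_{\ell(s)},y_s-(py)_s\rangle$. We may replace the latter equation by

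$$z-pz=\delta^2b+\Big(\sum_s\pi_sb_s\Big)\mathbf 1.\tag{4}$$

Indeed, multiplying either version by $\pi$ gives $\sum_s\pi_sb_s=0$.

Equations (3) and (4) form a square linear system in $(y,z)$. Its coefficients are continuous in $(\lambda,\delta)$, including at $\delta=0$. At $\delta=0$, equation (4) says that $z=z_0\mathbf 1$ for some $z_0\in\mathbb R$ and that $\sum_s\pi_sb_s=0$. Then (3) determines $y$ from $z_0$, and (2), applied to the offset $c-z_0\beta$, gives

$$\sum_s\pi_sb_s=\int G_{\beta,c}\,d\mu_\lambda-z_0\int G_{\beta,\beta}\,d\mu_\lambda .$$

So at $\delta=0$ the system has exactly one solution, and $z_0=\zeta(\lambda)$. In particular it is nonsingular there.

By compactness of $K$, every $x_s$ tends to $(0,\zeta(\lambda))$ as $\delta\downarrow0$, uniformly for $\lambda\in K$. By Lemma 2.2, $y(\lambda)$ is a convex combination of the $x_s$. Hence (iii) holds for small $\delta$. ∎

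It remains to take an orthogonal sum of these examples. Sums of blocks with shrinking angles are a familiar source of irregular behaviour for two subspaces; compare [12] and [5, Example 4.3].

THEOREM 3.4. *Let $N\ge2$ and $W\subset\Lambda$. The following are equivalent.*

(i) *There are closed affine subspaces $C_1,\dots,C_N$ of some Hilbert space with $W=\{\lambda\in\Lambda:\operatorname{Fix}T_\lambda\ne\varnothing\}$.*

(ii) *$W$ is a saturated $F_\sigma$ set.*

(iii) *There are closed affine subspaces $C_1,\dots,C_N$ of $\ell_2$ such that, for every starting point $x$:*

* *if $\lambda\in W$, then $T_\lambda$ has a unique fixed point and $T_\lambda^nx$ converges to it in norm;*
* *if $\lambda\notin W$, then $\|T^n_\lambda x\|\to\infty$.*

*Proof.* Clearly (iii) implies (i). Lemma 2.1 and Proposition 2.3 show that (i) implies (ii).

Assume (ii), and write $W$ as an increasing union of compact sets $W_n$. Fix a metric for the weak\* topology on the probability measures on $\Xi$. Let $d_n$ be the distance to the compact set $\{\mu_\lambda:\lambda\in W_n\}$, with $d_n:=1$ if that set is empty. For $n,m\ge1$, put

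$$h_{n,m}:=\big(\min\{1,md_n\}-\min\{1,(m-1)d_n\}\big)^{1/2}.$$

These functions are continuous, and $\sum_{n,m}h_{n,m}^2(\mu)$ is the number of indices $n$ with $d_n(\mu)>0$.

If $\lambda\in W$, then $d_n(\mu_\lambda)=0$ for all large $n$. If $\lambda\notin W$, then $d_n(\mu_\lambda)>0$ for all $n$, because $W$ is saturated. Enumerating the functions $h_{n,m}$ as $h_1,h_2,\dots$, we obtain

$$\lambda\in W\iff\sum_kh_k^2(\mu_\lambda)<\infty .\tag{5}$$

Write $\Lambda$ as an increasing union of compact sets $K_k$. Apply Lemma 3.3 to $K_k$, $h_k$ and $2^{-k}$. This gives affine subspaces $C_i^k$ of a Euclidean space $X_k$, with fixed points $y_k(\lambda)$. Set

$$X:=\bigoplus_kX_k\cong\ell_2,\qquad C_i:=\{x\in X:x_k\in C_i^k\text{ for all }k\}.$$

The sets $C_i$ are closed and affine. They are nonempty because $d(0,C_i^k)\le2^{-k}$, and their projections act coordinatewise.

So the only possible fixed point of $T_\lambda$ is $(y_k(\lambda))_k$, and it is one exactly when it is square summable. For each $\lambda$ we have $\big|\|y_k(\lambda)\|-h_k(\mu_\lambda)\big|\le2^{-k}$ for all large $k$. By (5), $T_\lambda$ has a fixed point if and only if $\lambda\in W$. The dichotomy recalled in Section 1 gives (iii). ∎

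*Remarks* 3.5.

* If $N=2$, then $\Xi$ consists of the two alternating sequences and carries only one invariant probability measure. All schemes are then equivalent, so $W=\varnothing$ or $W=\Lambda$. These are the two cases of [5, Theorem 4.1].
* Proposition 2.3 uses the affinity of the projections. We do not claim that $W$ is saturated for general convex sets.

## 4. SOME CONSEQUENCES FOR THE CLASSICAL METHODS

Consider the strings that contain every letter, have no two cyclically adjacent letters equal, and are not powers of shorter strings. A *necklace* is a class of such strings under rotation. Necklaces represent the essentially different periodic orders, and they include the $(N-1)!$ cyclic orders.

If $y$ is fixed by $P_uP_v$, then $P_vy$ is fixed by $P_vP_u$. So for any closed convex sets, the existence of a fixed point of $P_w$ depends only on the necklace of $w$. The *pattern* of $C_1,\dots,C_N$ is the triple

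$$\begin{aligned}
\mathcal W&:=\{\lambda\in\Delta:I(\lambda)\text{ is attained}\},\\
\mathcal R&:=\{\alpha\in(0,1):\operatorname{Fix}U_\alpha\ne\varnothing\},\\
\mathcal N&:=\{\text{necklaces }w:\operatorname{Fix}P_w\ne\varnothing\}.
\end{aligned}$$

THEOREM 4.1. *Let $N\ge3$, $\mathcal W\subset\Delta$, $\mathcal R\subset(0,1)$, and let $\mathcal N$ be any set of necklaces. Then $(\mathcal W,\mathcal R,\mathcal N)$ is the pattern of $N$ nonempty closed convex sets in some Hilbert space if and only if $\mathcal W$ and $\mathcal R$ are $F_\sigma$. In that case the sets can be chosen to be closed affine subspaces of $\ell_2$.*

*Proof.* Necessity follows from Lemma 2.1. For sufficiency, we identify the schemes of the three families and check that no two are equivalent.

For $A_\lambda$, the reduced sequence is a Markov chain that moves from $i$ to $j\ne i$ with probability $\lambda_j/(1-\lambda_i)$. Hence $\mu[ij]$ is proportional to $\lambda_i\lambda_j$. In particular $\mu[21]=\mu[12]$. Moreover $\mu[ij]/\mu[ik]=\lambda_j/\lambda_k$ for distinct $i,j,k$, so $\mu$ determines $\lambda$.

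For affine sets, $U_\alpha$ is the operator of the scheme that keeps each letter of $12\cdots N$ independently with probability $\alpha$. The reduced sequence moves from $i$ to $i+k \pmod N$ with probability proportional to $(1-\alpha)^{k-1}$, for $1\le k<N$. Its stationary distribution is uniform, so

$$\mu[21]/\mu[12]=(1-\alpha)^{N-2}.$$

This ratio determines $\alpha$ and differs from $1$.

In both families, $\mu$ has full support in the infinite space $\Xi$. For a necklace $w$, the measure is supported on the finite shift orbit of $www\cdots$, and this orbit determines the necklace.

The schemes selected by $\mathcal W$, $\mathcal R$ and $\mathcal N$ form a $\sigma$-compact subset of $\Lambda$. The saturation of a compact set is closed, by continuity of $\lambda\mapsto\mu_\lambda$. So the saturation $W$ of the selected schemes is $F_\sigma$. By the preceding paragraphs, $W$ contains no unselected member of the three families. Apply Theorem 3.4. ∎

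*Remarks* 4.2. Each of the following occurs for three closed affine subspaces of $\ell_2$.

* $I(\lambda)$ is attained exactly for the rational weights. By [5, Theorems 6.1 and 6.3], the parallel Dykstra algorithm and weighted projections converge for these weights and tend to infinity for all others. The reverse behaviour is impossible for any closed convex sets, since by Baire's theorem the complement of the rational weights is not $F_\sigma$.
* The iterates of $P_1P_2P_3$ converge, while those of every other necklace (including $P_3P_2P_1$), of every $A_\lambda$, and of every $U_\alpha$ tend to infinity.
* A least squares solution exists for every choice of weights, yet the iterates of $U_\alpha$ tend to infinity for every $\alpha\in(0,1)$. Bauschke and Edwards [8] approximate least squares solutions by under-relaxed cycles for translates of regular subspaces. Without regularity, these cycles need not exist.

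## 5. FINITELY MANY DIMENSIONS

In Euclidean space, $I(\lambda)$ is always attained for affine sets [5, Lemma 6.6(ii)]. We show that one non-affine set is enough to produce any $F_\sigma$ set of weights.

Let $V$ be a Euclidean space. Call a nonempty closed convex set $C\subset V\times\mathbb R$ *ascending* if $C+(0,t)\subset C$ for all $t\ge0$. Its *shadow* is its image in $V$. The shadow is convex but need not be closed.

LEMMA 5.1. *Let $C_1,\dots,C_N$ be ascending sets with shadows $J_i$, and let $R_i$ be the projection onto $\overline{J_i}$. Then $I(\lambda)$ is attained if and only if some minimizer $y$ of $\sum_i\lambda_id^2(\cdot,\overline{J_i})$ satisfies $R_iy\in J_i$ for all $i$.*

*Proof.* Any points $b_i\in J_i$ lift to points $(b_i,t)\in C_i$ at a common height $t$. Also, passing to $V$ does not increase distances. Therefore

$$I(\lambda)=\inf\Big\{\sum_i\lambda_i\|y-b_i\|^2:y\in V,\ b_i\in J_i\Big\},$$

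and one infimum is attained exactly when the other is. Replacing $J_i$ by $\overline{J_i}$ does not change the value, and the assertion follows. ∎

The next lemma is a special case of the representation of convex $F_\sigma$ sets as shadows of closed convex sets, which to our knowledge goes back to Klee [14].

LEMMA 5.2. *Let $D$ be the closed unit ball of $V$, and let $G$ be an $F_\sigma$ subset of the unit sphere. Then some ascending set has shadow $G\cup\operatorname{int}D$.*

*Proof.* Write $G$ as an increasing union of compact sets $G_n$, and put $E_n:=G_n\cup(1-\frac1n)D$. Let $C$ be the closed convex hull of $\bigcup_nE_n\times[n,\infty)$. It is ascending, and its shadow lies between $G\cup\operatorname{int}D$ and $D$.

Let $u\notin G$ be a unit vector. For each $n$ there is $\gamma>0$ with $1-\langle u,\cdot\rangle\ge\gamma$ on $E_n$. The inequality $t+n(1-\langle u,y\rangle)/\gamma\ge n$ then holds on the generating set, and hence on $C$. So $(u,t)\in C$ would force $t\ge n$ for every $n$, which is impossible. ∎

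THEOREM 5.3. *Let $N\ge3$.*

(i) *If $d\ge N+1$, then every $F_\sigma$ subset of $\Delta$ equals $\{\lambda:I(\lambda)\text{ is attained}\}$ for some $N$ nonempty closed convex sets in $\mathbb R^d$. All but one of the sets can be chosen affine.*

(ii) *If $d\le N$, then for any $N$ nonempty closed convex sets in $\mathbb R^d$, the set of weights for which $I(\lambda)$ is not attained has no isolated point. In particular, the complement of a single weight cannot be realized.*

*Proof.* (i) It suffices to take $d=N+1$. In $V:=\mathbb R^N$, let $D_N$ be the closed unit ball, and put

$$D_i:=\{y:y_i=y_N=2\}\qquad(i<N).$$

The function $\sum_i\lambda_id^2(\cdot,D_i)$ is strongly convex, locally uniformly in $\lambda$. So it has a unique minimizer $y=y(\lambda)$, which depends continuously on $\lambda$.

Put $\kappa:=\lambda_N(1-1/\|y\|)$ if $\|y\|>1$, and $\kappa:=0$ otherwise. Put $\sigma:=\sum_{i<N}\lambda_i$. Setting the gradient equal to zero gives

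$$y_i=\frac{2\lambda_i}{\lambda_i+\kappa}\quad(i<N),\qquad y_N=\frac{2\sigma}{\sigma+\kappa}.$$

If $\kappa=0$, then $y=(2,\dots,2)$, contrary to $\|y\|\le1$. Hence $\kappa>0$ and $r:=\|y\|>1$. Since $N\ge3$, we have $0<y_i<y_N<2$ for $i<N$.

We claim that $u(\lambda):=y/r=P_{D_N}y$ determines $\lambda$. We have $\lambda_i/\kappa=y_i/(2-y_i)$ for $i<N$, and $\sigma/\kappa=y_N/(2-y_N)$. Therefore

$$\sum_{i<N}u_i\,\frac{2-ru_N}{2-ru_i}=u_N .$$

As $0<u_i<u_N$, the left side is strictly decreasing in $r\in(0,2/u_N)$. So $u$ determines $r$, and hence $y$. It then determines the ratios $\lambda_i/\kappa$ for $i<N$, as well as $\lambda_N/\kappa=r/(r-1)$. This proves the claim.

Given an $F_\sigma$ set $\mathcal W\subset\Delta$, the set $G:=u(\mathcal W)$ is $\sigma$-compact. Take $C_N$ from Lemma 5.2, and let $C_i:=D_i\times\mathbb R$ for $i<N$. By Lemma 5.1, $I(\lambda)$ is attained exactly when $u(\lambda)\in G$, that is, when $\lambda\in\mathcal W$.

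(ii) Call $\lambda$ *bad* if $I(\lambda)$ is not attained. Consider the convex set

$$\mathbf D:=\{(x-c_1,\dots,x-c_N):x\in\mathbb R^d,\ c_i\in C_i\}.$$

Let $v=(v_i)$ minimize $\sum_i\lambda_i\|v_i\|^2$ over $\overline{\mathbf D}$. Then $\lambda$ is bad exactly when $v\notin\mathbf D$; compare [5, Lemma 2.1].

Suppose $\lambda$ is bad. Choose $x^k$ and $c_i^k\in C_i$ with $x^k-c_i^k\to v_i$. The optimality condition for $v$ is

$$\sum_i\lambda_i\langle v_i,x-c_i\rangle\ge\sum_i\lambda_i\|v_i\|^2\qquad(x\in\mathbb R^d,\ c_i\in C_i),\tag{6}$$

with equality in the limit along $(x^k,c^k)$. Varying $x$, and then each $c_i$ separately, yields

$$\sum_i\lambda_iv_i=0,\qquad\langle v_i,c_i^k\rangle\to\sigma_i:=\sup\langle v_i,C_i\rangle<\infty .$$

Since $v\notin\mathbf D$, we have $\|x^k\|\to\infty$. A cluster point $e$ of $x^k/\|x^k\|$ is a recession direction of every $C_i$. Thus $\langle v_i,e\rangle\le0$ for all $i$, and the relation $\sum_i\lambda_iv_i=0$ forces equality. Let $V$ be the span of the $v_i$, so that $V\subset e^\perp$.

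*Case* 1. $\dim V\le N-2$.

The weights $\tilde\lambda\in\Delta$ with $\sum_i\tilde\lambda_iv_i=0$ contain a nondegenerate segment through $\lambda$. For each of them,

$$\sum_i\tilde\lambda_i\langle v_i,x-c_i\rangle\ge-\sum_i\tilde\lambda_i\sigma_i=\lim_k\sum_i\tilde\lambda_i\langle v_i,x^k-c_i^k\rangle=\sum_i\tilde\lambda_i\|v_i\|^2 .$$

This is (6) for $\tilde\lambda$. So $v$ is also the minimizer for $\tilde\lambda$, and $\tilde\lambda$ is bad.

*Case* 2. $\dim V=N-1$.

Then $d=N$ and $V=e^\perp$. The sets are ascending in the direction $e$, and we use the notation of Lemma 5.1. Since $\langle v_i,x^k\rangle\to\sigma_i+\|v_i\|^2$, the $V$-components of $x^k$ converge to some $y$. We have $y-v_i\in\overline{J_i}$ and $\langle v_i,y-v_i\rangle=\sigma_i$, so $R_iy=y-v_i$.

For $y'\in V$ and $b_i\in\overline{J_i}$,

$$\sum_i\lambda_i\|y'-b_i\|^2=\sum_i\lambda_i\Big(\|v_i\|^2+\|y'-b_i-v_i\|^2+2\langle v_i,R_iy-b_i\rangle\Big).$$

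The last two terms in each bracket are nonnegative. If they all vanish, then $b_i-R_iy=y'-y$ is orthogonal to every $v_i$, so $y'=y$. Thus $y$ is the unique minimizer of $\sum_i\lambda_id^2(\cdot,\overline{J_i})$. This argument uses only that the residuals $y-R_iy$ span $V$ and have weighted sum zero.

By Lemma 5.1, $R_jy\notin J_j$ for some $j$. For small $t>0$, put $y_t:=y+tv_j$. Then $R_jy_t=R_jy\notin J_j$.

The vectors $v_1,\dots,v_{N-1}$ form a basis of $V$ in which $v_N$ has strictly negative coordinates. By continuity, the same holds for the residuals $y_t-R_iy_t$. So these residuals have weighted sum zero for some $\lambda(t)\in\Delta$, and $\lambda(t)\to\lambda$ as $t\downarrow0$.

By the argument above, $y_t$ is the unique minimizer for $\lambda(t)$. Hence $\lambda(t)$ is bad by Lemma 5.1, and $\lambda(t)\ne\lambda$ because $y_t\ne y$. ∎

For periodic orders of three convex sets, three dimensions suffice.

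EXAMPLE 5.4. *For $N=3$, every set $\mathcal N$ of necklaces equals $\{w:\operatorname{Fix}P_w\ne\varnothing\}$ for some three closed convex sets in $\mathbb R^3$.*

Place closed unit discs $D_1,D_2,D_3$, with projections $R_i$, at the vertices of a large equilateral triangle. For $\{i,j,k\}=\{1,2,3\}$, the arcs $R_j(D_i)$ and $R_j(D_k)$ are short, and their midpoints are $60^\circ$ apart. So they are disjoint, and their union $\Gamma_j$ is visible from the centre of $D_i$. Hence $R_i$ is injective on $\Gamma_j$.

A point of a planar cycle therefore determines both the preceding disc and the preceding point. By induction it determines the necklace, so cycles of different necklaces are disjoint. For each necklace the set of cycle points is compact, and it is nonempty by Brouwer's theorem.

Let $G$ be the $F_\sigma$ set of points of $\partial D_1$ that lie on cycles of necklaces in $\mathcal N$. Take $C_1$ from Lemma 5.2, and let $C_i:=D_i\times\mathbb R$ for $i=2,3$. A planar cycle of a necklace in $\mathcal N$ lifts to a cycle at any sufficiently large height.

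Conversely, projection onto an ascending set never lowers the height, so every cycle in $\mathbb R^3$ is horizontal. The variational inequality for projections then shows that its shadow is a planar cycle. The points of this cycle on $\partial D_1$ belong to $G$, so its necklace lies in $\mathcal N$. ∎
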